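# Disjoint-InstaHide: Mixing a Few Examples Provably Hides Polynomially Many Poisons from Every Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsampling a training set and adding a little noise protects any learner from data poisoning, but a learner that needs $m$ examples is protected only against a poisoned fraction of order $1/m$. DP-InstaHide adds $k$-way mixup to the noise, and its differential privacy analysis leaves this exponent unchanged.

In this work, we show that mixing changes the exponent. Our attacker sees the whole dataset and makes norm-bounded edits to examples of its choice. For Gaussian data of any dimension and covariance, averaging disjoint groups of $k$ examples and adding noise on the scale of the edits protects every learner against a poisoned fraction $m^{-(k+1)/(2k)-o(1)}$. This exponent is sharp. With signed weights, the gain has no cost in accuracy relative to subsampling with the same noise. As $k$ grows the exponent tends to $1/2$, which no distribution-preserving preprocessing can beat. These results follow from a guarantee for arbitrary distributions, which has a nearly matching attack and also gives polynomial gains for smooth, concentrated non-Gaussian data.

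## 1 Introduction

A poisoning attacker edits a few training examples in order to control what a model later predicts. The most convenient defense would be a preprocessing step after which no learner, of any architecture, can be affected. The standard guarantee of this kind comes from giving the learner a random subsample of $m$ examples, possibly with added noise. It holds when the poisoned fraction $\alpha$ is well below $1/m$, because the subsample then contains no poison.

Borgnia et al. (2021) found that averaging as few as four examples is a strong empirical defense. They proposed DP-InstaHide, which combines $k$-way mixup with Laplacian noise, and proved that it is differentially private (DP). They also remarked that such defenses work better than privacy bounds predict. This raises a basic question: does mixing provably do anything against poisoning that subsampling and noise do not?

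We show that it does, by a factor polynomial in the sample size. We make one change to their method, which is to use disjoint groups, and we call the result Disjoint-InstaHide. On Gaussian data it tolerates a fraction $m^{-3/4-o(1)}$ with $k=2$, a fraction $m^{-5/8-o(1)}$ with $k=4$, and a fraction $m^{-(k+1)/(2k)-o(1)}$ in general. When a constant fraction of the $n$ examples is used, the number of tolerated poisons grows from a constant to
$$n^{\frac12-\frac1{2k}-o(1)}.$$
The bounds do not depend on the dimension, the learner or the number of epochs. The noise only has to match the size of the attacker's edits, and can be arbitrarily small compared with the spread of the data.

The explanation is that an attacker needs both a *mark* and an *address*. The mark is the edit itself, and noise makes each mark faint. The address tells the learner which training examples carry marks. For instance, the attacker may edit the examples that lie furthest in some direction. A learner that looks only at those $\alpha m$ examples sees the marks as soon as $\alpha m\gg1$. Mixing blurs the address. A learner with no address must average over all $m$ examples, and then it needs $\alpha\sqrt m\gg1$.

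We measure how much of the address survives by a quantity called *exposure*, which is defined from a single mixed example. Theorem 1 bounds the effect of every attack by the exposure, for every distribution. Theorem 2 gives a nearly matching attack. Theorems 3 and 4 bound the exposure of Gaussian and other concentrated data. Theorem 5 shows that the gain is optimal, that CutMix and Dirichlet-weighted mixup do not share it, and that no analysis over worst-case datasets can detect it.

### 1.1 Related Work

**Bounded attacks** include feature collision (Shafahi et al., 2018), gradient matching (Geiping et al., 2021) and hidden-trigger backdoors (Saha et al., 2020). Each perturbs a small fraction of the examples within a norm ball.

**Certified defenses** use partitioning (Levine & Feizi, 2021), bagging (Jia et al., 2021), noise (Weber et al., 2023), or bagging together with noise (Zhang et al., 2022). The closest recent work is by Rose & Oprea (2026), who certify subsampling plus additive noise against attackers limited in both count and norm. Their training-set randomization corresponds to our case $k=1$. These certificates hold for each fixed dataset, while ours holds over the draw of the clean sample, as in Hanneke et al. (2022). Wang et al. (2022) conjecture that a task with sample complexity $m$ tolerates only a fraction $\Theta(1/m)$ of poisons. They allow arbitrary insertions and deletions, so our results do not contradict their conjecture.

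**Privacy-based defenses** begin with Ma et al. (2019); see Saxena et al. (2026) for a recent treatment. Mixup (Zhang et al., 2018) was proposed as a privacy tool by Lee et al. (2019) and in InstaHide (Huang et al., 2020), which was broken by Carlini et al. (2021). Relying on the randomness of the data is the idea behind noiseless privacy (Bhaskar et al., 2011).

**Adaptive attackers** can be stronger than attackers who commit before seeing the sample (Canonne et al., 2023). Blanc & Valiant (2024) show that the two are equivalent after subsampling $m$ points from $O(m^4\log^2|X|)$ points on a domain $X$. Our statement is narrower, since it concerns indistinguishability from clean data, but it needs only $2km$ points in any dimension.

Our proofs borrow several ideas. The first step is the second-moment method for sparse mixtures (Ingster & Suslina, 2003). Lemma 1 is modeled on the analytic approach to parallel repetition of Dinur & Steurer (2014) and on Nikishin's (1970) factorization theorem. Theorem 3 uses Nelson's (1973) hypercontractive inequality, and Theorem 4 uses a Harnack-type argument in the style of Wang (1997).

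## 2 Data Augmentation as a Black-Box Defense against Dataset Manipulation

A *record* is a vector in $\mathbb R^d$, with any label stored in some of its coordinates. A *mixing rule* of width $k$ is a distribution over vectors $(\lambda_1,\dots,\lambda_k,\zeta)$. It turns $k$ records into
$$W=\sum_{a=1}^k\lambda_a\odot x_a+\zeta ,$$
where $\odot$ is the coordinatewise product. Equal-weight mixup has $\lambda_a=1/k$. Standard mixup uses Dirichlet weights, and CutMix (Yun et al., 2019) uses binary masks. We take $\zeta=0$ unless stated otherwise; it lets us count part of the noise as mixing.

**Disjoint-InstaHide**, denoted $\mathcal M$, takes $n\ge 2km$ records and draws $m$ disjoint ordered groups of size $k$ uniformly at random. It applies the mixing rule independently to each group and adds independent noise $\eta_t$. The output consists of the *rows* $z_t=W_t+\eta_t$ for $t=1,\dots,m$. It is produced once, and the learner may reuse it indefinitely.

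### 2.1 Backdoor and Targeted Poisoning Attacks

The clean dataset $D=(X_1,\dots,X_n)$ is drawn i.i.d. from $\mu$. An *$(\alpha,r)$-attacker* sees $D$ and outputs $D'=(X_i+\delta_i)_{i\le n}$. At most $\alpha n$ of the $\delta_i$ are nonzero, and each satisfies $\|\delta_i\|\le r$. The attacker is computationally unbounded and knows everything except the defender's random choices. Patch triggers and label flips are allowed when they fit within the norm bound. We define
$$\mathrm{Adv}(\alpha)=\sup_{(\alpha,r)\text{-attackers}}\mathrm{TV}\big(\mathcal M(D'),\mathcal M(D)\big),$$
where both distributions include the randomness of $D$.

Fix any learner and any test input chosen independently of $D$, with or without a trigger. Poisoning changes the probability of each prediction by at most $\mathrm{Adv}(\alpha)$. Conversely, if $\mathrm{Adv}(\alpha)$ is near 1, some learner behaves normally on clean data and obeys the attacker on poisoned data. So $\mathrm{Adv}$ is exactly what a defense for all learners must control.

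### 2.2 Comparison to Other Defenses

For data of unit $\ell_1$ diameter and Laplacian noise of scale $\sigma$, Borgnia et al. prove that $m$ rows are $\epsilon$-DP with an explicit $\epsilon$. Their value satisfies
$$\epsilon\ \ge\ m\log\Big(1-\frac kn+\frac kn e^{1/(k\sigma)}\Big)\ \ge\ \frac{m}{n\sigma}.$$
The bound of Ma et al. decays as $e^{-\alpha n\epsilon}$, so it is informative only for $\alpha=O(\sigma/m)$. Sharper accounting helps when the noise is as large as the data, since the noise then hides the address by itself. We are interested in noise that is only as large as the edits. Table 1 summarizes that regime.

| Preprocessing | Tolerated fraction | Source |
|---|---|---|
| Subsampling and noise | $m^{-1}$ | Theorem 5(b) |
| CutMix or Dirichlet mixup, and noise | $m^{-1}$ | Theorem 5(b) |
| Equal-weight mixup without noise | $m^{-1}$ | Section 3.2 |
| **Disjoint-InstaHide, equal weights, fixed $k$** | $m^{-(k+1)/(2k)}$ | Theorem 3 |
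| **Disjoint-InstaHide, signed weights, $k\approx\ln m$** | $m^{-1/2}$ | Corollary 1 |
| Any distribution-preserving method | at most $m^{-1/2}$ | Theorem 5(a) |

*Table 1: The largest $\alpha$ for which $\mathrm{Adv}(\alpha)\to0$, in the worst case over Gaussian distributions and up to factors $m^{o(1)}$.*

## 3 Disjoint-InstaHide: A Mixup Defense with Provable Polynomial Advantages

Two quantities govern the defense. The first measures the mark. Let $\chi_q$ be the supremum of $\chi^2(\eta+\Delta\,\|\,\eta)$ over the shifts $\Delta=\sum_a\lambda_a\odot\delta_a$ that at most $q$ poisons can cause in one row. Suppose that the weights are scalars of magnitude at most $w$.

- For $\ell_2$ attacks and $N(0,\sigma^2I)$ noise, $1+\chi_q\le e^{(qwr/\sigma)^2}$.
- For $\ell_1$ attacks and Laplacian noise of scale $\sigma$, $1+\chi_q\le e^{qwr/\sigma}$.

In both cases $\sigma=wr$ makes $\chi_1$ a constant.

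The second quantity measures the address. Let $W$ be mixed from independent $X_1,\dots,X_k\sim\mu$. The **exposure** is
$$\beta(\alpha)=\sup_{0\le f\le1,\ \mathbb Ef\le\alpha}\ \mathbb E\Big[\Big(\mathbb E\Big[\sum_{a=1}^k f(X_a)\,\Big|\,W\Big]\Big)^2\Big].$$
Here $f$ selects a rare set of records, and $\beta$ asks how well its members can be recognized after mixing. The exposure is about $k\alpha$ if $W$ reveals its ingredients, and equals $k^2\alpha^2$ if $W$ reveals nothing. Taking $f$ constant, and rescaling $f$, give
$$\beta(\alpha)\ge k^2\alpha^2,\qquad \beta(c\alpha)\le c^2\beta(\alpha)\quad(c\ge1).\tag{1}$$

### 3.1 A Theoretical Guarantee for Disjoint-InstaHide

Exposure concerns one row and a selection rule fixed in advance, whereas the attacker may coordinate its choices across the entire dataset. The following lemma, proved in Appendix A.1, controls such coordination.

**Lemma 1.** *Let $A_1,\dots,A_N$, with $N\ge2$, be Markov kernels that each map the law of a random element $M$ to the law of $W$. Suppose that $\mathbb E\max_iA_ih(M)\le v\|h\|_2$ for all $h\ge0$. Let $M_1,\dots,M_j$ be independent copies of $M$, and let $\omega$ be an independent auxiliary variable. Then every $h(W_1,\dots,W_j,\omega)\ge0$ satisfies*
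$$\mathbb E\max_{i_1,\dots,i_j}(A_{i_1}\otimes\dots\otimes A_{i_j}h)(M_1,\dots,M_j,\omega)\le\big(2v\sqrt{\ln(eN)}\big)^j\|h\|_2 ,$$
*where the norm is taken under the product law.*

**Theorem 1.** *For every distribution $\mu$, every mixing rule, every $\alpha\le1/(8k)$ and every $1\le q\le k$,*
$$\mathrm{Adv}(\alpha)\le m\binom k{q+1}\alpha^{q+1}+128\,q\sqrt{\chi_q\,k\,m\,\beta(\alpha)\ln(1/\alpha)}.$$
*In particular,*
$$\mathrm{Adv}(\alpha)\le129\sqrt{(1+\chi_1)\,k\,m\,\beta(\alpha)\ln(1/\alpha)}.\tag{2}$$

*Proof.* Fix an attacker, and let $S$ be its set of poisoned indices. Write the poisoned rows as $W_t+\Delta_t+\eta_t$, where $W_t$ is mixed from the clean records. The clean mixtures $\mathbf W=(W_1,\dots,W_m)$ are i.i.d.

The groups are independent of $S$, so some row has more than $q$ poisons with probability at most $m\binom k{q+1}\alpha^{q+1}$. At that cost in total variation, we reset $\Delta_t$ to zero in such rows. Let $B_t$ indicate that row $t$ has between 1 and $q$ poisons, and put $B_U=\prod_{t\in U}B_t$.

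*Step 1: reduction to addresses.* By data processing, it suffices to compare $(\mathbf W,\boldsymbol\Delta+\boldsymbol\eta)$ with $(\mathbf W,\boldsymbol\eta)$. Let $\Lambda_\Delta$ be the density of $\eta+\Delta$ relative to $\eta$. The noise is independent of $(\mathbf W,\boldsymbol\Delta)$, so the likelihood ratio at $(\mathbf W,\mathbf y)$ is $\mathbb E[\prod_t\Lambda_{\Delta_t}(y_t)\mid\mathbf W]$.

Take two conditionally independent copies $(\boldsymbol\Delta,\mathbf B)$ and $(\boldsymbol\Delta',\mathbf B')$ given $\mathbf W$. The inner product $\langle\Lambda_{\Delta_t},\Lambda_{\Delta'_t}\rangle$ is nonnegative. It equals 1 unless $B_tB_t'=1$, and it is at most $1+\chi_q$ by Cauchy–Schwarz. The $\chi^2$ divergence between the two laws therefore satisfies
$$1+\chi^2\le\mathbb E\prod_t(1+\chi_qB_tB_t')=\sum_{U\subseteq[m]}\chi_q^{|U|}\,\big\|\mathbb E[B_U\mid\mathbf W]\big\|_2^2.\tag{3}$$
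We will show that, for every $U$ and every $h\ge0$,
$$\mathbb E[h(\mathbf W)B_U]\le\Big(128\,q\sqrt{k\beta(\alpha)\ln(1/\alpha)}\Big)^{|U|}\|h\|_2.\tag{4}$$
By duality, this bounds the norms in (3). The groups are disjoint, so $B_U=0$ when $|U|>\alpha n$. We may thus assume $U=\{1,\dots,j\}$ with $1\le j\le\alpha n$.

*Step 2: hiding each group in a pool.* Put $N=\lfloor1/(4\alpha)\rfloor$. Then $N\ge2k$, $4\alpha\le1/N\le8\alpha$ and $jN\le n/4$. Generate the groups as follows. Draw distinct indices uniformly at random for the groups outside $U$ and for $j$ ordered *pools* of size $N$. For each $t\in U$, let group $t$ occupy a uniformly random ordered set of $k$ positions in pool $t$. The groups then have the correct distribution.

Let $\mathcal E$ be the event that no pool member outside its group is poisoned. Condition on $D$, $S$, the groups and the mixing randomness. The other pool members are then at most $n/4$ uniform draws, without replacement, from at least $n/2$ unused indices. Each successive draw is poisoned with probability at most $4\alpha\le1/N$. Hence $\mathcal E$ has conditional probability at least $(1-1/N)^{jN}\ge4^{-j}$, and
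$$\mathbb E[hB_U]\le4^j\,\mathbb E[hB_U\mathbf 1_{\mathcal E}].$$

Now condition instead on $D$, $S$, the pools and the rows outside $U$. Let $M_t$ be the list of clean records in pool $t$. Let $A_i(M,\cdot)$ be the law of a mixture of $k$ random entries of $M$, conditioned to include entry $i$.

On the event $B_U\mathbf 1_{\mathcal E}=1$, each pool has at most $q$ poisoned positions and each group contains one of them. A given position belongs to the group with probability $k/N$. A union bound over the at most $q^j$ choices of poisoned positions gives
$$\mathbb E[hB_U]\le\Big(\frac{4qk}N\Big)^j\,\mathbb E\max_{i_1,\dots,i_j}(A_{i_1}\otimes\dots\otimes A_{i_j}h)(M_1,\dots,M_j,W_{j+1},\dots,W_m).\tag{5}$$
The attacker no longer appears on the right. There the $M_t$ are independent with law $\mu^N$, and they are independent of $W_{j+1},\dots,W_m$.

*Step 3: a single pool.* Let $h\ge0$ be a function of one row. Let $\bar h(x_1,\dots,x_k)$ be the expectation of $h(W)$ when these records are mixed in random order, and put $g(x)=\mathbb E\,\bar h(x,X_2,\dots,X_k)$.

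Given the $i$-th entry $X_i$ of $M$, the quantity $A_ih(M)$ is a U-statistic of order $k-1$ in the other $N-1$ entries. Its mean is $g(X_i)$. Hoeffding's (1948) variance bound gives $\mathbb E(A_ih-g(X_i))^2\le\frac{k-1}{N-1}\|h\|_2^2$. Summing over $i$ and using $k\le N$,
$$\mathbb E\max_i|A_ih-g(X_i)|\le\sqrt k\,\|h\|_2 .$$

Let $f(x)$ be the probability that entry 1 maximizes $g(X_i)$ given $X_1=x$, with ties broken at random. Then $0\le f\le1$ and $\mathbb Ef=1/N$. By symmetry and Cauchy–Schwarz,
$$\mathbb E\max_ig(X_i)=N\,\mathbb E[fg]=\frac Nk\,\mathbb E\Big[h(W)\sum_af(X_a)\Big]\le\frac Nk\sqrt{\beta(1/N)}\,\|h\|_2 .$$
So Lemma 1 applies with $v=\frac Nk\sqrt{\beta(1/N)}+\sqrt k$. By (1),
$$\frac kNv\le8\sqrt{\beta(\alpha)}+8k^{3/2}\alpha\le16\sqrt{k\beta(\alpha)}.$$
Since $eN\le1/\alpha$, applying Lemma 1 to (5) proves (4).

*Step 4: conclusion.* Put $Q=128^2q^2\chi_qkm\beta(\alpha)\ln(1/\alpha)$. By (3) and (4), $\chi^2\le e^Q-1$. The total variation distance is at most $\min\{1,\frac12\sqrt{e^Q-1}\}\le\sqrt Q$, which proves the first bound. For (2), take $q=1$. The first term is at most $m\beta(\alpha)/2$ by (1), and the claim is trivial unless $m\beta(\alpha)\le1$. ∎

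*Remark:* Taking $q=k$ removes the first term. For Gaussian noise and small edits, the bound is then linear in $r/\sigma$.

### 3.2 A Matching Attack

We call the last coordinate *blank* if it is zero in every clean record. It models a direction off the data manifold in which the attacker can write. Let $z^\circ$ denote a clean row with that coordinate removed.

**Theorem 2.** *Suppose that the last coordinate is blank and $\|e_d\|=1$. Suppose that the weights in this coordinate satisfy $\lambda_{a,d}\ge0$ and $\sum_a\lambda_{a,d}\le1$. Suppose also that its total noise is independent of everything else, with mean zero and variance $\sigma^2$. For $0\le f\le1$ with $\mathbb Ef\le\alpha/2$, put*
$$p(z^\circ)=\mathbb E\Big[\sum_a\lambda_{a,d}f(X_a)\,\Big|\,z^\circ\Big],\qquad b=\mathbb E\,p(z^\circ)^2 .$$
*Then*
$$\mathrm{Adv}(\alpha)\ge1-\frac{9(1+\sigma^2/r^2)}{mb}.$$

*Proof.* The attacker adds $re_d$ to each $X_i$ independently with probability $f(X_i)$. It does nothing if this would exceed its budget. By a Chernoff bound, that happens with probability at most $e^{-\alpha n/6}$. Since $b\le\alpha/2$ and $n\ge2m$, this probability is at most $e^{-2mb/3}\le1/(mb)$.

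Without the budget check, the rows $(z_t^\circ,y_t)$ are i.i.d. Consider the statistic $\sum_tp(z_t^\circ)y_t$. On clean data it has mean zero and variance $mb\sigma^2$. Under attack it has mean $mbr$ and variance at most $mb(r^2+\sigma^2)$. Threshold it at $mbr/2$. By Chebyshev's inequality, the two error probabilities sum to at most $8(1+\sigma^2/r^2)/(mb)$. ∎

*Remark:* For equal weights, let $\beta^\circ$ be the exposure when all the noise is counted in $\zeta$. By (1), the supremum of $b$ is at least $\beta^\circ(\alpha)/(4k^2)$. For every distribution with a blank coordinate, the defense therefore breaks down at $m\beta(\alpha)\approx1$. The only slack is a logarithm, factors depending on $k$ and $r/\sigma$, and the share of the noise counted in $\zeta$. The noise cannot be omitted: without it, any row containing a poison has a nonzero last coordinate.

### 3.3 Defending Gaussian and Other Concentrated Data

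**Theorem 3.**

*(a) Let $\mu$ be any Gaussian distribution, possibly singular. Use fixed scalar weights $w_1,\dots,w_k$, and put $\rho=\max_aw_a^2/\sum_aw_a^2$. Then $\beta(\alpha)\le k^2\alpha^{2/(1+\rho)}$, and for $\alpha\le1/(8k)$,*
$$\mathrm{Adv}(\alpha)\le129\,k^{3/2}\sqrt{(1+\chi_1)\,m\,\alpha^{2/(1+\rho)}\ln(1/\alpha)}.$$
*Suppose instead that the records are labeled, and that the classes are Gaussian with a common covariance and probabilities at least $p_0$. Then the same bound on $\beta$ holds with an extra factor $1/p_0$.*

*(b) Fix $k$, equal weights, an $\ell_2$ bound $r>0$ and noise $N(0,\sigma^2I)$ with $\sigma>0$. Let $\mu$ be Gaussian with a blank coordinate and largest covariance eigenvalue $s^2>0$. Put*
$$\rho_\sigma=\frac1{k+k^2\sigma^2/s^2}.$$
*As $m\to\infty$, $\mathrm{Adv}(m^{-c})\to0$ if $c>(1+\rho_\sigma)/2$, and $\mathrm{Adv}(m^{-c})\to1$ if $0<c<(1+\rho_\sigma)/2$.*

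*Proof.* We use Nelson's inequality in the following form. Let $(Y_i,Z_i)$ be independent bivariate Gaussian pairs whose squared correlations are at most $\rho$. Then $\|\mathbb E[f(Y)\mid Z]\|_2\le\|f\|_{1+\rho}$. If $0\le f\le1$ and $\mathbb Ef\le\alpha$, the right side is at most $\alpha^{1/(1+\rho)}$.

(a) In an eigenbasis of the covariance, the nonconstant coordinates of $X_a$ and $W$ form independent pairs with squared correlation at most $\rho$. Summing over $a$ gives $\sqrt{\beta(\alpha)}\le k\alpha^{1/(1+\rho)}$. Now apply (2).

For labeled records, also condition on the $k$ labels, which can only increase the norm. Let $p_y$ be the class probabilities, and put $\alpha_y=\mathbb E[f\mid y]\le\alpha/p_0$. Then
$$\|\mathbb E[f(X_a)\mid W]\|_2^2\le\sum_yp_y\alpha_y^{2/(1+\rho)}\le\alpha^{2/(1+\rho)}/p_0 .$$

(b) For the upper bound, count a part $N(0,\sigma_0^2I)$ of the noise as $\zeta$, where $\sigma_0<\sigma$. The squared correlations are now at most $\rho_{\sigma_0}$, and $\chi_1$ is a finite constant. Choose $\sigma_0$ so close to $\sigma$ that $c>(1+\rho_{\sigma_0})/2$, and apply (2).

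For the lower bound, let $\tau$ be the upper $\alpha/2$ quantile of $N(0,1)$, so that $\tau\le\sqrt{2\ln(2/\alpha)}$. Let $f$ indicate that the standardized top principal coordinate exceeds $\tau$. Given $z^\circ$, take two conditionally independent copies $Y,Y'$ of this coordinate of $X_1$. They are standard normal with correlation $\rho_\sigma<1$. Integrating their density over $[\tau,\tau+1]^2$ gives
$$k^2b\ \ge\ \Pr[Y>\tau,\ Y'>\tau]\ \ge\ \frac1{2\pi}\exp\Big(-\frac{(\tau+1)^2}{1+\rho_\sigma}-\frac1{4(1-\rho_\sigma)}\Big)\ \ge\ \alpha^{2/(1+\rho_\sigma)+o(1)}.$$
Thus $mb\to\infty$, and Theorem 2 applies. ∎

*Remark:* Equal weights give $\rho=1/k$, the smallest possible value. Also $\rho_\sigma\to1/k$ as $s/\sigma\to\infty$. So the exponent $(k+1)/(2k)$ is sharp over Gaussian distributions.

Averaging shrinks the covariance of the data, which might hurt a given learner. Signed weights avoid this.

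**Corollary 1.** *Let $k=\kappa^2$ for an integer $\kappa$. Use $(k+\kappa)/2$ weights equal to $1/\kappa$ and $(k-\kappa)/2$ weights equal to $-1/\kappa$. Let $\mu$ be Gaussian. On clean data, $\mathcal M$ has exactly the same output law as subsampling $m$ records and adding the same noise. Moreover, Theorem 3(a) holds with $\rho=1/k$.*

*In particular, let $k$ be the least square above $\ln m$, and use Gaussian noise with $\sigma=r/\sqrt k$ against $\ell_2$ attacks. Then $\mathrm{Adv}(\alpha)=O(\alpha\sqrt m\,\ln^2m)$ for $1/m\le\alpha\le1/(8k)$.*

*Proof.* The weights sum to 1, and so do their squares. Hence $W\sim\mu$ and $\rho=1/k$. For the last claim, $\chi_1\le e-1$, and $\alpha^{2/(1+\rho)}=\alpha^2\alpha^{-2/(k+1)}\le e^2\alpha^2$. ∎

For example, the weights $(\frac12,\frac12,\frac12,-\frac12)$ leave the clean accuracy of every learner unchanged. They raise the tolerated fraction from $m^{-1}$ to $m^{-5/8-o(1)}$.

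The corollary also covers $K$ equally sized Gaussian classes with different means and covariances. Concatenate the $i$-th examples of all classes into a single Gaussian record. Mixing then takes place within classes, and $\alpha$ and $r$ grow by a factor of at most $K$.

The polynomial gain does not require Gaussian data. Smoothness and concentration of measure are enough.

**Theorem 4.** *Use equal weights with $k\ge2$. Suppose that each class has probability at least $p_0$ and a density $e^{-V_y}$ with $\nabla^2V_y\preceq JI$. Suppose that, within each class, every set of mass at least $1/2$ has a Euclidean $R$-neighborhood of mass at least $1-\alpha^2$. Then*
$$\beta(\alpha)\le\frac6{p_0}\,k^2\alpha^2\exp\Big(\frac{JR^2}{k-1}\Big).$$

*Proof.* The Hessian bound gives $V_y(x)+V_y(x-2u)-2V_y(x-u)\le J\|u\|_2^2$. Therefore
$$\int e^{V_y(x)-2V_y(x-u)}\,dx\le e^{J\|u\|_2^2}.$$
In other words, the likelihood ratio for shifting the features of one record by $u$ has second moment at most $e^{J\|u\|_2^2}$.

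Fix $h\ge0$ with $\|h(W)\|_2=1$. Put $g=\mathbb E[h(W)\mid X_1]$ and $g_2=\mathbb E[h(W)^2\mid X_1]$. By Markov's inequality, the set $\{g_2\le2/p_0\}$ has mass at least $1/2$ in each class.

Suppose that $x$ is within distance $R$ of a point $x'$ in this set with the same label. Replacing $x'$ by $x$ changes $W$ in the same way as shifting each of the other $k-1$ records by $(x-x')/(k-1)$. Cauchy–Schwarz then gives
$$g(x)\le\sqrt{g_2(x')}\,\exp\Big(\frac{JR^2}{2(k-1)}\Big)\le\Gamma:=\sqrt{2/p_0}\,\exp\Big(\frac{JR^2}{2(k-1)}\Big).$$

The remaining points have mass at most $\alpha^2$, and $\|g\|_2\le1$. So $\mathbb E[fg]\le\alpha\Gamma+\alpha$ whenever $0\le f\le1$ and $\mathbb Ef\le\alpha$. By duality and symmetry, $\sqrt{\beta(\alpha)}\le k\alpha(1+\Gamma)$. The claim follows from $(1+\sqrt2)^2\le6$. ∎

*Remark:* Exposure under scalar weights is invariant under injective linear maps, so the hypotheses may be checked in any such coordinates. Here are two dimension-free examples.

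- Suppose that each class has the form $F(\xi)+\xi'$, where $\xi,\xi'$ are independent standard Gaussian vectors and $F$ is an $L$-Lipschitz generator. Then $J=1$, and Gaussian concentration gives $R^2=4(1+L^2)\ln(1/\alpha)$. Hence $\beta(\alpha)\le6k^2\alpha^{2-4(1+L^2)/(k-1)}/p_0$. Every fixed $k>5+4L^2$ gives a polynomial gain.
- Suppose that each class satisfies the Hessian bound and a Poincaré inequality with constant $C_P$. Then $R=O(\sqrt{C_P}\ln(1/\alpha))$ (Gromov & Milman, 1983). For fixed $JC_P$, $p_0$ and $\chi_1$, a width $k=O(\ln^2m)$ tolerates $\alpha=m^{-1/2}/\mathrm{polylog}(m)$.

### 3.4 Limits of Other Augmentations

The next theorem is proved in Appendix A.2. Throughout, $r>0$ and $\sigma$ are fixed, and attacks are bounded in $\ell_2$. In parts (b) and (c) the noise is $N(0,\sigma^2I)$.

**Theorem 5.**

*(a) Consider any randomized preprocessing of $n\ge m$ real records. Suppose that, for each $\theta\in[0,1]$, it maps i.i.d. $N(\theta,1)$ inputs to within total variation $0.1$ of $m$ i.i.d. draws from $N(\theta,1+\sigma^2)$. Then for $\mu=N(0,1)$ and large $m$, $\mathrm{Adv}(\alpha)\ge0.7$ at $\alpha=4(1+4/r)\sqrt{(1+\sigma^2)/m}$.*

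*(b) Suppose that the mixing weights are nonnegative and sum to 1 in each coordinate. Suppose also that there are constants $c_0>0$ and $c_1\ge0$ with $\Pr[\lambda_{1,1}\ge1-u,\ \lambda_{1,d}\ge\frac12]\ge c_0u^{c_1}$ for all small $u>0$. Then for every $0<c<1$ there are Gaussian distributions, depending on $m$, for which $\mathrm{Adv}(m^{-c})\to1$.*

*(c) For equal weights and any $k$, there is a distribution for which $\mathrm{Adv}(\alpha)\ge1/2$ at some $\alpha=O(k/m)$.*

Part (b) applies to plain subsampling, to CutMix, and to Dirichlet weights with any fixed parameter. These rules too often leave part of an example nearly intact. Borgnia et al. chose equal weights to simplify their analysis, and that choice turns out to matter for the exponent.

Part (c) explains why privacy analyses miss the gain at this noise level. A bound that holds for every dataset also holds on average under the distribution in (c), so it cannot go beyond $O(k/m)$.

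## 4 Discussion

Mixing a constant number of examples gives a polynomial improvement in robustness to poisoning, for all learners at once. Noise weakens each poison, and mixing hides which rows contain one. Neither small noise nor mixing alone improves on the exponent of subsampling.

The guarantee has limits. It averages over the clean sample, requires the defender's randomness to be secret, and covers bounded edits rather than arbitrary insertions. A learner designed for a particular model may tolerate more than a defense for all learners can. For non-Gaussian data, the comparison is with training on clean mixtures, whose accuracy depends on the task. We have not optimized constants or run experiments. Natural images may be easy to unmix in pixel space, in which case their exposure is large, so we do not claim to explain the CIFAR-10 results of Borgnia et al. Measuring the exposure of learned feature representations, and extending the analysis to overlapping groups, are natural next steps.

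## A Appendix

### A.1 Proof of Lemma 1

Write $Th=\max_iA_ih$. On nonnegative functions, $T$ is monotone, positively homogeneous and subadditive. Taking $h=1$ shows that $v\ge1$. Put $v_+=2v\sqrt{\ln(eN)}$. We first prove that every square-integrable $h(w,\omega)\ge0$ satisfies
$$\mathbb E_M\Big(\mathbb E_\omega\big[Th(\cdot,\omega)(M)\big]^2\Big)^{1/2}\le v_+\|h\|_2.\tag{6}$$

We use the representation of max-stable variables by Poisson processes (de Haan, 1984). Let $\gamma_1<\gamma_2<\cdots$ be a unit-rate Poisson process on $(0,\infty)$, with i.i.d. marks $\omega_\ell$. For a function $u\ge0$, the number of indices with $\gamma_\ell^{-1/2}u(\omega_\ell)>y$ is Poisson with mean $\mathbb Eu^2/y^2$. Therefore
$$\Pr\Big[\sup_\ell\gamma_\ell^{-1/2}u(\omega_\ell)\le y\Big]=e^{-\mathbb Eu^2/y^2},\qquad\mathbb E\sup_\ell\gamma_\ell^{-1/2}u(\omega_\ell)=\sqrt\pi\,(\mathbb Eu^2)^{1/2}.\tag{7}$$

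Define the random function $H(w)=\sup_\ell\gamma_\ell^{-1/2}h(w,\omega_\ell)$, and put $s(w)=(\mathbb E_\omega h(w,\omega)^2)^{1/2}$. Note that $\|s\|_2=\|h\|_2$. By monotonicity, $TH\ge\sup_\ell\gamma_\ell^{-1/2}Th(\cdot,\omega_\ell)$. By (7), $\mathbb E\,TH$ is then at least $\sqrt\pi$ times the left side of (6).

Equation (7) also gives $\Pr[H(w)>y]\le s(w)^2/y^2$. Integrating this tail bound, for each $w$,
$$\mathbb E\min(H,Ns)^2\le(1+2\ln N)s^2,\qquad\mathbb E(H-Ns)_+\le s/N .$$
Split $H=\min(H,Ns)+(H-Ns)_+$. Apply the hypothesis to the first part, and apply $T\le\sum_iA_i$ to the second. This gives
$$\mathbb E\,TH\le\big(v\sqrt{1+2\ln N}+1\big)\|h\|_2\le\sqrt\pi\,v_+\|h\|_2 ,$$
which proves (6).

Now let $H_0=h(W_1,\dots,W_j,\omega)$, and obtain $H_t$ by applying $T$ to the $t$-th variable of $H_{t-1}$. The kernels are positive, so $A_{i_1}\otimes\dots\otimes A_{i_j}h\le H_j$ for every choice of indices. Define
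$$a_t=\mathbb E_{M_1,\dots,M_t}\big(\mathbb E_{W_{t+1},\dots,W_j,\omega}H_t^2\big)^{1/2}.$$
Fix $M_1,\dots,M_{t-1}$ and apply (6) with auxiliary variable $(W_{t+1},\dots,W_j,\omega)$. Averaging gives $a_t\le v_+a_{t-1}$. Since $a_0=\|h\|_2$ and $\mathbb EH_j\le a_j$, the lemma follows. ∎

### A.2 Proof of Theorem 5

**(a)** Put $\theta=4\sqrt{(1+\sigma^2)/m}$, which is at most $\min(1,r/2)$ for large $m$. We transport $X\sim N(0,1)$ to $N(\theta,1)$ by rare, short moves.

Partition the line into intervals of length $r/2$. By averaging over offsets, we can arrange that $X$ and $X+\theta$ lie in different intervals with probability at most $2\theta/r$. Let $\nu$ be the law of $X$ restricted to the event that they lie in the same interval. Leave the common part of $\nu$ and $N(\theta,1)$ in place. Its mass is at least $1-2\theta/r-\theta/2=1-\alpha/2$.

For each interval $I$, the points with $X+\theta\in I$ have total mass $N(\theta,1)(I)$. We can therefore send those not left in place to the remainder of $N(\theta,1)$ on $I$. No point moves by more than $\theta+r/2\le r$.

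The attacker applies this transport independently to each record, and aborts if it exceeds its budget. It aborts with probability at most $e^{-\alpha n/6}=o(1)$. The laws $N(0,1+\sigma^2)^m$ and $N(\theta,1+\sigma^2)^m$ are at total variation distance greater than $0.95$. Hence $\mathrm{Adv}(\alpha)\ge0.95-0.2-o(1)$.

**(b)** Let $\alpha=m^{-c}$. Let the first coordinate of a record be $N(0,s^2)$, and let all other coordinates be zero. Choose $s$ so large that the noise in the first coordinate exceeds $s/2$ in magnitude with probability at most $\alpha$. Let $\tau=(1+o(1))\sqrt{2\ln(1/\alpha)}$ be the upper $\alpha/2$ quantile of $N(0,1)$. Let $f$ indicate that the first coordinate of a record exceeds $s\tau$, and let $h$ indicate that the first coordinate of a row exceeds $s(\tau-1)$.

Given the weights, the first coordinate of the mixture is a centered Gaussian with variance at most $s^2$. So
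$$\mathbb Eh\le\Pr[N(0,1)>\tau-3/2]+\alpha=\alpha^{1-o(1)}.$$

Suppose that $f(X_1)=1$, $\lambda_{1,1}\ge1-1/(2\tau)$ and $\lambda_{1,d}\ge1/2$. The remaining terms in the first coordinate of the row have a nonnegative sum with probability at least $1/2$, and in that case $h=1$. Therefore
$$\mathbb E\Big[h\sum_a\lambda_{a,d}f(X_a)\Big]\ge\frac{c_0\alpha}{8(2\tau)^{c_1}}=\alpha^{1+o(1)}.$$
The left side equals $\mathbb E[hp]$, so Cauchy–Schwarz gives $b\ge(\mathbb E[hp])^2/\mathbb Eh\ge\alpha^{1+o(1)}$. Thus $mb\to\infty$, and Theorem 2 applies.

**(c)** Let $d-1=\lceil2/\alpha\rceil\le3/\alpha$, and let $\mu$ be uniform on $se_1,\dots,se_{d-1}$. Let $f$ indicate the point $se_1$. As $s\to\infty$, a row determines $\sum_af(X_a)$ with probability tending to 1. Hence
$$b\to\mathbb E\Big(\frac1k\sum_af(X_a)\Big)^2\ge\frac1{k(d-1)}\ge\frac{\alpha}{3k}.$$
For large $s$ we have $b\ge\alpha/(4k)$. Theorem 2 then gives $\mathrm{Adv}(\alpha)\ge1/2$ at $\alpha=72k(1+\sigma^2/r^2)/m$, whenever this value is at most 1. ∎
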